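# Splitting Off and Edge-Connectivity Augmentation in Digraphs in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** The directed edge-connectivity augmentation problem asks for the fewest new edges that make a given digraph $\lambda$-edge-connected. Its optimal value is determined by minimum cost subpartitions, and an optimal solution is obtained by splitting off an auxiliary vertex. We give randomized $m^{1+o(1)}$ time algorithms, correct with high probability, for both directed splitting off and directed augmentation. They assume that $\lambda$ and the edge weights are polynomially bounded integers. The same bound holds when the price of a new edge is the sum of nonnegative costs of its tail and its head. Gabow's algorithm for augmenting weighted digraphs takes $O(n^2m\log(n^2/m))$ time.

## 1. Introduction

Let $G=(V,E)$ be a digraph whose edges carry nonnegative integer weights, which we regard as multiplicities. Put $n=|V|\ge2$ and $m=\max\{|E|,n\}$. For $X\subseteq V$, let $d^-(X)$ and $d^+(X)$ be the total weights of the edges entering and leaving $X$, and let $\overline X=V-X$. We call $X$ a *cut* if $\emptyset\ne X\ne V$. For a vector $a$ on $V$, we write $a(X)=\sum_{v\in X}a(v)$. A *subpartition* is a family of disjoint nonempty sets. The digraph is *$\lambda$-edge-connected* if $d^-(X)\ge\lambda$ for every cut $X$.

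Attach a new vertex $s$ by edges $(s,v)$ of weight $a(v)$ and $(v,s)$ of weight $b(v)$, $v\in V$. Define the *slacks*
$$\sigma^-(X)=d^-(X)+a(X)-\lambda,\qquad \sigma^+(X)=d^+(X)+b(X)-\lambda .$$
A statement about $\sigma^\pm$ is meant for both signs. We call $(G,a,b)$ *admissible* if $a(V)=b(V)$ and $\sigma^\pm(X)\ge0$ for every cut $X$. The inequalities say that each ordered pair of vertices in $V$ is joined by $\lambda$ edge-disjoint paths, which may pass through $s$.

A *splitting* is a nonnegative integer vector $x$ on $V\times V$ with $\sum_v x(u,v)\le b(u)$ and $\sum_u x(u,v)\le a(v)$. Applying it replaces $x(u,v)$ units of $(u,s)$ and $(s,v)$ by the same amount of $(u,v)$, where loops are discarded. We write $|x|$ for the sum of its entries. It is *safe* if the resulting triple is admissible.

**Directed Splitting Problem**

**Input:** An integer $\lambda\ge1$ and an admissible triple $(G,a,b)$ with nonnegative integer vectors $a$ and $b$.

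**Goal:** Find a safe splitting $x$ with $|x|=a(V)$.

Mader [13] showed that a solution always exists. Throughout, $\lambda$ and all weights are bounded by a fixed polynomial in $n$, and "with high probability" means with probability at least $1-n^{-c}$ for any prescribed constant $c$. Our main result is the following.

**[Theorem 1]** For polynomially bounded integer data, the directed splitting problem can be solved with high probability in $m^{1+o(1)}$ time. The solution has $O(n\log n)$ nonzero entries. ◇

Section 4 derives the same time bound for optimal edge-connectivity augmentation of digraphs, with or without vertex costs (Theorems 10 and 11).

In undirected graphs, the extreme vertex sets of Watanabe and Nakamura [16] form a laminar family. Nagamochi and Kamidoi [14] used this family to find minimum cost subpartitions, and it also underlies fast undirected augmentation and splitting off [2], [5]. In digraphs these sets need not be laminar. Moreover, splitting one pair at a time may need $\Omega(n)$ cut computations, so a faster minimum cut algorithm does not by itself give Theorem 1. We show instead that one suitably chosen cut allows a constant fraction of the weight at $s$ to be split at once.

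## 2. Preliminaries

The functions $d^\pm$ and $\sigma^\pm$ are submodular. For a splitting $x$, the function $x[X]=\sum_{u,v\in X}x(u,v)$ is supermodular. Applying $x$ lowers both slacks of $X$ by $x[X]$. Hence $x$ is safe if and only if
$$x[X]\le\sigma^\pm(X)\quad\text{for every cut }X. \tag{1}$$

**[Lemma 2]** [13] An admissible triple with $a(V)>0$ has a safe splitting $x$ with $|x|=1$. ◇

All auxiliary digraphs to which Lemmas 3–6 are applied have $O(n)$ vertices, $O(m+n\log n)$ edges and polynomially bounded integer data. By a *flow computation* we mean finding an integral minimum cost flow or maximum flow in a network of size $O(m+n\log n)$ with such data, together with $m\log^{O(1)}n$ further work. It takes $m^{1+o(1)}$ time [4].

### a) Covers and subpartitions

Let $H$ be a weighted digraph on $U\cup\{r\}$ with root $r$, where $U=\{1,\dots,\nu\}$, and put $U_j=\{j,\dots,\nu\}$. Fix an integer $\kappa\ge1$ and an integer vector $h\ge0$ on $U$. A *cover* is a vector $y$ with $0\le y\le h$ and
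$$d_H^-(X)+y(X)\ge\kappa\quad\text{for all nonempty }X\subseteq U.$$
A set attaining equality is *tight*. We assume that $h$ is a cover. The *greedy cover* $y^*$ is obtained from $h$ by lowering the coordinates $\nu,\nu-1,\dots,1$ in turn as far as possible. It is integral. The next lemma is standard (see [10]).

**[Lemma 3]** Every $v$ with $y^*(v)>0$ lies in a set that is tight for $y^*$. For each $j$, there is a subpartition $\mathcal S_j$ of $U$ with
$$y^*(U_j)=\sum_{X\in\mathcal S_j}\bigl(\kappa-d_H^-(X)-h(X-U_j)\bigr). \tag{2}$$
Consequently, $y^*(U_j)\le y(U_j)$ for every cover $y$ and every $j$.

**Proof.** A coordinate stops at a positive value only because a set containing it is tight, and that set stays tight afterwards. By submodularity, two tight sets with a common vertex have a tight union. Let $\mathcal S_j$ consist of the maximal tight sets just after coordinate $j$ is processed. They are disjoint and contain every $v\in U_j$ with $y^*(v)>0$, which gives (2). For any cover $y$, the term of $X$ in (2) is at most $y(X\cap U_j)$. ◇

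Almost-linear time algorithms have recently been found for directed minimum cut [9], arborescence packing [17] and the cut hierarchy [6]. The next lemma belongs to this line of work, and we claim no novelty for improving a random arborescence by flows. We give a full proof because we need weighted edges and the exact vector $y^*$.

We use Edmonds' theorem [7]: if every nonempty subset of $U$ has in-degree at least $\kappa$, then there are $\kappa$ edge-disjoint spanning arborescences rooted at $r$. For $\kappa=2$, they can be found in near-linear time [15].

**[Lemma 4]** The greedy cover can be found with high probability by $O(\log n)$ flow computations.

**Proof.** Delete the edges entering $r$. For each $v\in U$, add an *optional* edge $(r,v)$ of weight $h(v)$ and cost $v$. All other edges have cost zero. Since $h$ is a cover, the resulting digraph has a spanning arborescence $T_0$.

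*The network.* For a spanning arborescence $T$, we build an acyclic network $N(T)$, whose vertices and edges we call nodes and links.

(i) Each $v\in U$ is a source with supply $\kappa$. Each edge of $T$ has a sink with demand $\kappa$.

(ii) Each edge $e$ of the digraph has a further node. It is entered by a link from the head of $e$, whose capacity and cost are the weight and cost of $e$.

(iii) If the tail of $e$ is $r$, then the node of $e$ is linked to a common *hub*, which is linked to all sinks. Otherwise, the node of $e$ can reach exactly the sinks of the edges on the undirected path of $T$ between the ends of $e$. These links have infinite capacity and zero cost.

To realize (iii) compactly, create a node for each vertical path of $T$ whose length is a power of two, and link it to its two halves. The paths of length one are the sinks. There are $O(\nu\log\nu)$ such nodes, and each path of $T$ is a union of at most four of these vertical paths.

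The network is feasible. Indeed, Edmonds' theorem gives $\kappa$ arborescences that respect the weights and use the optional edge at $v$ at most $y^*(v)$ times. Any $i$ edges of one of them form a forest, so their paths in $T$ together contain at least $i$ edges. By Hall's theorem, each arborescence can therefore be matched to the sinks. The $\kappa$ matchings add up to a feasible flow $f^*$.

Let $f$ be an integral minimum cost flow in $N(T)$. Let $z_T(e)$ be its flow through the node of $e$, and let $y_T(v)$ be the value of $z_T$ on the optional edge at $v$. We claim that
$$y_T(U_j)\le y^*(U_j)\quad\text{for all }j. \tag{3}$$
Suppose not, and decompose $f^*-f$ into simple residual cycles of $f$. One of them lowers $y_T(U_j)$. It passes through the hub only once, so it lowers one coordinate $v\ge j$ and raises at most one coordinate $v'$, where $v'<j$. Its cost is negative, a contradiction.

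*The next arborescence.* Let $K$ be the power of two with $\kappa\le K<2\kappa$. Ignoring capacities, add to $f$ a flow of $K-\kappa$ from each $v$, through the node of its entering edge in $T$, to the sink of that edge. All supplies and demands are now $K$.

While they are even, the links with odd flow form an undirected graph with even degrees. Decompose this graph into cycles, push one unit around each cycle in a random direction, and halve the flow. After $\log_2K$ such steps, we have a nonnegative integral flow with unit supplies and demands. Let $B$ be the set of edges whose nodes it uses. Identifying edge sets with their incidence vectors, we have
$$\mathbb E[B\mid T]=\frac{z_T+(K-\kappa)T}{K}.$$
The set $B$ has one edge entering each $v\in U$, and its edges are routed to distinct sinks.

At least two edges of the multiset $T+B$ enter every nonempty $X\subseteq U$. To see this, suppose that $T$ enters $X$ only once. Then $X$ induces a subtree of $T$ with $|X|-1$ edges. The edges of $B$ inside $X$ are routed to distinct edges of this subtree. Hence one of the $|X|$ edges of $B$ with head in $X$ enters $X$.

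Thus $T+B$ decomposes into two spanning arborescences. Let $T'$ be one of them, chosen uniformly. With $\eta=\kappa/(2K)>1/4$, we obtain
$$\mathbb E[\kappa T'\mid T]=(1-\eta)\kappa T+\eta z_T. \tag{4}$$

*Convergence.* Generate $T_1,\dots,T_N$ from $T_0$ in this way, and put
$$\bar y=\sum_{i<N}\eta(1-\eta)^{N-1-i}\,\mathbb E[y_{T_i}],\qquad \xi=\kappa(3/4)^N.$$
Since $T_N$ enters every nonempty $X\subseteq U$, iterating (4) gives
$$d_H^-(X)+\bar y(X)\ge\kappa-\nu\xi.$$
Also $0\le\bar y\le h$. Summing over $\mathcal S_j$ and using (2), we get $\bar y(U_j)\ge y^*(U_j)-\nu^2\xi$.

The coefficients in $\bar y$ sum to at most one, and the last is $\eta$. By (3), the quantity $y^*(U_j)-y_{T_{N-1}}(U_j)$ is therefore a nonnegative integer with expectation at most $4\nu^2\xi$. Hence $y_{T_{N-1}}=y^*$ with probability at least $1-4\nu^3\xi$, and $N=O(\log n)$ suffices. ◇

### b) Network functions

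A *network function* on $U$ is a function $g(W)=c+d_D^-(W)+\pi(W)$, $W\subseteq U$, given by a weighted digraph $D$ on $U$, an integer $c$ and an integer vector $\pi$. Since $d_D^+-d_D^-$ is modular, $W\mapsto g(U-W)$ is again a network function. So is any function obtained from $g$ by fixing some vertices inside or outside the set. The slacks are network functions on $V$.

**[Lemma 5]** Let $g$ be a network function on $U$.

(i) One flow computation gives a minimizer of $g$ and a representation
$$g(W)=g_0+d_{D'}^-(W)+\alpha(W)+\beta(U-W), \tag{5}$$
where $g_0=\min g$, and $\alpha,\beta$ are nonnegative integer vectors.

(ii) With high probability, $O(\log^2n)$ flow computations minimize $g$ over the nonempty subsets of $U$, or over its nonempty proper subsets.

**Proof.** (i) Represent the positive entries of $\pi$ by edges from a source, and the negative entries by edges to a sink. Up to a constant, $g(W)$ is then the capacity entering the set formed by $W$ and the sink. The residual network of a maximum flow gives (5).

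(ii) If $\beta\ne0$, then $g(\emptyset)>g_0$, and the minimizer from (i) is nonempty. If $\beta=0$, then $g-g_0$ is the in-degree function of $D'$ with root edges of weights $\alpha$. This is the rooted minimum cut problem solved in [9], and it also reduces to Lemma 4 as follows. By binary search, find the least $\kappa$ for which the greedy cover with $h\equiv\kappa$ is nonzero. The minimum in-degree is $\kappa-1$. By Lemma 3, any $v$ with $y^*(v)>0$ lies in a set attaining it, so a maximum flow from the root to $v$ finds such a set.

For nonempty proper subsets, fix $v\in U$. Minimize both $g(W)$ and $g(U-W)$ over the nonempty sets $W\subseteq U-\{v\}$. ◇

The next lemma rounds a half-integral vector at the loss of a constant factor. It makes no assumption on $g(U)$, which may be very negative in our application.

**[Lemma 6]** Let $g$ be a network function and $h\ge0$ an integer vector on $U$, with $g(W)\ge h(W)/2$ for all $W\subsetneq U$. With high probability, $O(\log n)$ flow computations find an integer vector $p$ such that
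$$0\le p\le h,\qquad p(U)=\lfloor h(U)/8\rfloor,\qquad p(W)\le g(W)\ \text{ for all }W\subsetneq U.$$

**Proof.** Put $\tau=\lfloor h(U)/8\rfloor$, and assume $\tau\ge1$. It suffices to find an integer vector $0\le p\le h$ with $p(U)\le\tau$ and
$$g(W)+p(U-W)\ge\tau\quad\text{for all }W\subsetneq U. \tag{6}$$
We can then raise $p$ within $h$ until $p(U)=\tau$, after which (6) reads $p(W)\le g(W)$. Compute the representation (5).

Suppose first that $g(U)\ge\tau$. Then $g(W)+h(U-W)\ge\tau$ for every $W\subseteq U$. Add to $D'$ edges from a source with capacities $\alpha$, and two families of edges to a sink with capacities $\beta$ and $h$. By the max-flow min-cut theorem, there is an integral flow of value $\max\{0,\tau-g_0\}$. Let $p$ be its flow on the last family. Then $p(U)\le\tau$, because $g_0\ge0$. The flow remains feasible when $h$ is replaced by $p$, which gives (6).

Suppose next that $g(U)<\tau$, and put $g'(W)=g(W)-\alpha(W)$. Note that $g(U)=g_0+\alpha(U)$. If $g_0<0$, then $U$ is the only minimizer, so $\alpha=0$. If $g_0\ge0$, then $\alpha(U)<\tau$ and $g'\ge0$. In both cases,
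$$g'(W)\ge\max\{0,\ h(W)/2-\tau\}\quad\text{for all }W\subsetneq U. \tag{7}$$

Let $H$ be the reverse of $D'$ with root edges of weights $\beta$, so that $g'(U-Y)=g_0+d_H^-(Y)$. Take $\kappa=\tau-g_0\ge1$. The covers are the vectors $0\le p\le h$ satisfying (6) with $g'$ in place of $g$. By (7), $h$ is one of them. Let $p$ be the greedy cover, which satisfies (6) since $g'\le g$. By (2),
$$p(U)=\sum_{Y\in\mathcal S_1}\bigl(\tau-g'(U-Y)\bigr).$$
By (7), each term is at most $\tau$, and a positive term requires $h(U-Y)<4\tau\le h(U)/2$. Two disjoint sets cannot both satisfy this. Hence $p(U)\le\tau$. ◇

## 3. Algorithm

We analyze the algorithm assuming that the subroutines of Section 2 answer correctly, and account for their errors at the end.

Let $(G,a,b)$ be admissible. Put $\gamma=a(V)$ and $\mu=a+b$, so that $\mu(V)=2\gamma$. Since $d^-(X)=d^+(\overline X)$, we have
$$\sigma^-(X)-\sigma^+(\overline X)=\mu(X)-\gamma. \tag{8}$$
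Equivalently, $\mu(X)/2-\sigma^-(X)=\mu(\overline X)/2-\sigma^+(\overline X)$. A cut $C$ maximizing this common value is called a *pivot*, and can be found by Lemma 5(ii). Let $\theta$ be the maximum. Then
$$\sigma^\pm(X)\ge\mu(X)/2-\theta\quad\text{for every cut }X, \tag{9}$$
$$\sigma^-(C)=\mu(C)/2-\theta,\qquad \sigma^+(\overline C)=\mu(\overline C)/2-\theta. \tag{10}$$
Reversing all edges, including those at $s$, exchanges the two slacks and makes $\overline C$ a pivot. We may therefore assume that $\mu(C)\le\gamma$.

**[Lemma 7]** Given an integer vector $0\le h\le\mu$ on $\overline C$, we can find by $O(\log n)$ flow computations an integer vector $0\le p\le h$ with $p(\overline C)=\lfloor h(\overline C)/64\rfloor$ and
$$p(W)\le\sigma^\pm(C\cup W)-\sigma^-(C)\quad\text{for all }W\subsetneq\overline C. \tag{11}$$
Likewise, given an integer vector $0\le h\le\mu$ on $C$, we can find an integer vector $0\le q\le h$ with $q(C)=\lfloor h(C)/64\rfloor$ and
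$$q(W)\le\sigma^\pm(\overline C\cup W)-\sigma^+(\overline C)\quad\text{for all }W\subsetneq C. \tag{12}$$

**Proof.** Each right-hand side is a network function of $W$. By (9) and (10), it is at least $\mu(W)/2$ on the indicated sets. Apply Lemma 6 for one sign, and then apply it for the other sign with the first output as the upper bound. ◇

Let $\varepsilon=10^{-4}$ and $\gamma_0=128/\varepsilon$. We make no attempt to optimize constants. When both sides of the pivot are heavy, we split across it.

**[Lemma 8]** If $\gamma\ge\gamma_0$ and $\varepsilon\gamma\le\mu(C)\le\gamma$, then $O(\log n)$ flow computations give a safe splitting $x$ with at most $n$ nonzero entries and $|x|\ge\varepsilon\gamma/256$.

**Proof.** From $\mu(C)\le\gamma$ we have $a(\overline C)\ge b(C)$ and $b(\overline C)\ge a(C)$. If $b(C)\ge a(C)$, apply Lemma 7 to $b$ on $C$ and $a$ on $\overline C$, and take tails in $C$ and heads in $\overline C$. Otherwise, apply it to $a$ on $C$ and $b$ on $\overline C$, and take the opposite direction.

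Both $p$ and $q$ have total at least $\lfloor\varepsilon\gamma/128\rfloor\ge\varepsilon\gamma/256$. Pair their units greedily, exhausting a vertex at each step, until one vector is used up. This gives a splitting $x$ with at most $n$ nonzero entries and
$$x[X]\le\min\{p(X-C),\ q(X\cap C)\}.$$

It suffices to check (1) for a cut $X$ meeting both $C$ and $\overline C$. If $X\not\supseteq\overline C$, then submodularity, $\sigma^-(X\cap C)\ge0$ and (11) give
$$\sigma^-(X)\ge\sigma^-(X\cup C)-\sigma^-(C)\ge p(X-C). \tag{13}$$
If $X\supseteq\overline C$, then $X\cap C\ne C$, and (12) gives $\sigma^-(X)\ge q(X\cap C)$.

Similarly, if $X\not\supseteq C$, then
$$\sigma^+(X)\ge\sigma^+(X\cup\overline C)-\sigma^+(\overline C)\ge q(X\cap C).$$
If $X\supseteq C$, then (11) gives $\sigma^+(X)\ge p(X-C)$. ◇

When $C$ is light, (9) shows that every set of small slack is light. We then propose random pairs inside $\overline C$ and remove their conflicts by computing two covers. Random pairs were used for undirected splitting off by Lau and Yung [12].

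**[Lemma 9]** If $\gamma\ge\gamma_0$ and $\mu(C)<\varepsilon\gamma$, then $O(\log n)$ flow computations give a safe splitting $x$ with at most $n$ nonzero entries. With probability at least $1/2$, it satisfies $|x|\ge\varepsilon\gamma/3$.

**Proof.** Put $U=\overline C$. By (10), $\theta\le\varepsilon\gamma/2$. Apply Lemma 7 to $a$ on $U$. Since $a(U)\ge(1-\varepsilon)\gamma$, the resulting vector satisfies $\gamma/100\le p(U)\le\gamma/64$.

*A sufficient condition.* Let $x$ be a splitting supported on $U\times U$ with $\sum_u x(u,v)\le p(v)$ for all $v\in U$. We claim that it is safe if
$$x[W]\le\sigma^\pm(W)\quad\text{for all nonempty }W\subseteq U. \tag{14}$$
Only cuts $X$ meeting both $C$ and $U$ remain to be checked. They satisfy $x[X]=x[X\cap U]\le p(X\cap U)$.

For $\sigma^-$, inequality (13) applies if $X\not\supseteq U$. If $X\supseteq U$, then (8) gives $\sigma^-(X)\ge(1-\varepsilon)\gamma\ge p(U)$.

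For $\sigma^+$, inequality (11) applies if $X\supseteq C$. Otherwise $X\cup U$ is a cut, and $\sigma^+(X\cup U)\ge\sigma^+(U)$ by (9) and (10). Submodularity and (14) then give $\sigma^+(X)\ge\sigma^+(X\cap U)\ge x[X]$. This proves the claim.

*Random pairs.* Put $\Delta=\lceil\varepsilon\gamma/n\rceil$ and $L=\lceil\varepsilon\gamma/\Delta\rceil$. Then
$$n(\Delta-1)\le\varepsilon\gamma,\qquad L\le n,\qquad \varepsilon\gamma\le L\Delta\le2\varepsilon\gamma.$$
At each $v\in U$, place $\lfloor b(v)/\Delta\rfloor$ tail tokens and $\lfloor p(v)/\Delta\rfloor$ head tokens, each of weight $\Delta$. There are $O(n)$ tokens. The tail tokens weigh at least $(1-2\varepsilon)\gamma$ in total, and the head tokens at least $(1/100-\varepsilon)\gamma$.

Choose any $L$ tail tokens, and let $u_1,\dots,u_L$ be their vertices. Draw $L$ head tokens uniformly without replacement, and let $v_1,\dots,v_L$ be their vertices.

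For the analysis only, start from $x=0$ and scan the pairs in order. Add $\Delta$ to $x(u_i,v_i)$ if this preserves (14), and reject pair $i$ otherwise. Condition on the first $i-1$ draws, and fix one of the two slacks $\sigma$. The function $\phi(W)=\sigma(W)-x[W]$ is submodular and is nonnegative on the nonempty subsets of $U$.

Call $v$ *blocked* if some $W\subseteq U$ containing $u_i$ and $v$ has $\phi(W)\le\Delta-1$. If there are blocked vertices, choose one such set for each, and let $Z$ be their union. These sets all contain $u_i$, so submodularity gives $\phi(Z)\le n(\Delta-1)\le\varepsilon\gamma$. Hence $\sigma(Z)\le3\varepsilon\gamma$, and (9) gives $\mu(Z)\le7\varepsilon\gamma$.

Pair $i$ is rejected only if $v_i$ is blocked for one of the two slacks. The conditional probability of this is at most
$$\frac{14\varepsilon}{1/100-3\varepsilon}<\frac16.$$
By Markov's inequality, at most $L/3$ pairs are rejected with probability at least $1/2$.

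*Removing the conflicts.* Construct $H$ from $G$ by contracting $C$ into a root $r$. For each $v\in U$, add an edge $(r,v)$ of weight
$$a(v)-\Delta\,|\{i:v_i=v\}|\ge0.$$
For each $i$, add a vertex $t_i$, edges $(u_i,t_i)$ and $(t_i,v_i)$ of weight $\Delta$, and an edge $(v_i,t_i)$ of weight $\lambda$. Take $\kappa=\lambda$, $h(t_i)=\Delta$, and $h=0$ on $U$.

Consider $0\le y\le h$. A nonempty set consisting only of vertices $t_i$ has in-degree at least $\lambda$. Now fix $X\cap U=W\ne\emptyset$, and minimize $d_H^-(X)+y(X)$ over the choice of the vertices $t_i$ in $X$. The edges at $t_i$ and the entry $y(t_i)$ together contribute
$$\begin{cases}0&\text{if }v_i\notin W,\\ \Delta&\text{if }v_i\in W,\ u_i\notin W,\\ y(t_i)&\text{if }u_i,v_i\in W.\end{cases}$$
The minimum is therefore
$$\lambda+\sigma^-(W)-\sum_{i:\,u_i,v_i\in W}\bigl(\Delta-y(t_i)\bigr).$$
Thus $y$ is a cover exactly when giving amount $\Delta-y(t_i)$ to each pair $i$ satisfies (14) for $\sigma^-$. In particular, $h$ is a cover.

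Let $y^-$ be the greedy cover. Obtain $y^+$ in the same way after reversing $G$ and the pairs, and exchanging $a$ and $b$. We output the splitting that gives pair $i$ the amount
$$\Delta-\max\{y^-(t_i),\ y^+(t_i)\}.$$
It satisfies (14) for both signs, and so it is safe.

If the scan rejects at most $L/3$ pairs, then placing $\Delta$ on the rejected pairs gives a cover of total at most $L\Delta/3$ in each instance. By Lemma 3, the totals of $y^-$ and $y^+$ are no larger. Hence $|x|\ge L\Delta/3\ge\varepsilon\gamma/3$. ◇

**Algorithm SPLIT**

**Input:** An integer $\lambda\ge1$ and an admissible triple $(G,a,b)$.

**Output:** The sum of all splittings applied below.

1. While $\gamma=a(V)\ge\gamma_0$, repeat the following round.
   - Find a pivot $C$ with $\mu(C)\le\gamma$, reversing the instance for this round if necessary.
   - Compute $x$ by Lemma 8 if $\mu(C)\ge\varepsilon\gamma$, and by Lemma 9 otherwise.
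   - Apply $x$, updating $G$, $a$ and $b$.
2. While $a(V)>0$, test the unit splittings by Lemma 5(ii), and apply a safe one.

Every step preserves admissibility, and Lemma 2 shows that Step 2 always finds a safe unit splitting. Thus the output solves the directed splitting problem.

Whatever happened in earlier rounds, a round multiplies $\gamma$ by at most $1-\varepsilon/256$ with probability at least $1/2$. The initial $\gamma$ is polynomially bounded, so there are $O(\log n)$ rounds with high probability. Each round adds at most $n$ weighted edges. Hence $G$ always has $O(m+n\log n)$ edges, as assumed in Section 2. Step 2 makes $O(1)$ tests, because it starts with $a(V)=b(V)<\gamma_0$.

In total, the algorithm makes $O(\log^3n)$ flow computations, and we stop it if it exceeds this bound. By a union bound, all calls to Lemma 4 are correct with high probability. The proof of Theorem 1 is complete.

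## 4. Applications

### 4.1 Edge-Connectivity Augmentation

An *augmentation* of $G$ is a multiset of new edges on $V$ whose addition makes $G$ $\lambda$-edge-connected. Parallel edges are allowed and are output as one weighted edge. Let $\gamma^*$ be the minimum size of an augmentation. For every subpartition $\mathcal S$ consisting of cuts, counting heads or tails gives
$$\gamma^*\ge\sum_{X\in\mathcal S}\bigl(\lambda-d^\pm(X)\bigr). \tag{15}$$
For $|\mathcal S|=k$, the best such bound is $\lambda k$ minus the optimum of a directed version of the minimum subpartition problem of [14].

Eswaran and Tarjan [8] solved the case $\lambda=1$ in linear time. Frank [10] proved that the best bound (15) is attained for every $\lambda$, and gave a polynomial time algorithm based on Mader's theorem. Gabow [11] improved the time for weighted digraphs to $O(n^2m\log(n^2/m))$. Unlike ours, his algorithm is deterministic and strongly polynomial. The unweighted splitting algorithms in [3], [11] have running times that grow polynomially with $\lambda$. For unweighted digraphs, Arkhipov and Kolmogorov [1] obtained $O(\lambda\delta m\log n)$ time plus the time for splitting off one vertex, where $\delta$ is the required increase in connectivity. For undirected graphs, Benczúr and Karger [2] gave an $\widetilde O(n^2)$ time algorithm, and Cen, Li and Panigrahi [5] gave an $\widetilde O(m)$ time algorithm, both randomized.

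We follow Frank's reduction. Fix $r\in V$. On $V-\{r\}$, let $a$ be the greedy cover of $G$ with root $r$, $\kappa=\lambda$ and $h\equiv\lambda$. By Lemma 5(ii), applied to complements, compute
$$a(r)=\max\Bigl\{0,\ \max_{r\in X\ne V}\bigl(\lambda-d^-(X)-a(X-\{r\})\bigr)\Bigr\}.$$
Then $d^-(X)+a(X)\ge\lambda$ for every cut $X$. Moreover, every vertex with $a(v)>0$ lies in a cut attaining equality, which we again call tight.

We claim that $a(V)\le\gamma^*$. If two tight cuts $X,Y$ have union $V$, then their complements are disjoint, and (15) gives
$$a(V)\le a(X)+a(Y)=\bigl(\lambda-d^+(\overline X)\bigr)+\bigl(\lambda-d^+(\overline Y)\bigr)\le\gamma^*.$$
Otherwise, submodularity shows that the maximal tight cuts form a subpartition $\mathcal S$. Then $a(V)=\sum_{X\in\mathcal S}(\lambda-d^-(X))\le\gamma^*$.

Compute $b$ in the same way in the reversed digraph. Raise the vector with the smaller total at its root until $a(V)=b(V)$. Now $(G,a,b)$ is admissible, and Theorem 1 gives an augmentation of size at most $a(V)\le\gamma^*$. In particular, $a(V)=b(V)=\gamma^*$. We have proved the following.

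**[Theorem 10]** Given a digraph and a target $\lambda$, where $\lambda$ and the edge weights are polynomially bounded integers, a minimum augmentation can be found with high probability in $m^{1+o(1)}$ time. It consists of $O(n\log n)$ weighted edges. ◇

### 4.2 Augmentation with Vertex Costs

Suppose that each copy of a new edge $(u,v)$ costs $c^+(u)+c^-(v)$, where $c^+$ and $c^-$ are nonnegative. Frank [10] showed that a cheapest augmentation can then be found in polynomial time. With arbitrary edge costs, the problem is NP-hard already for $\lambda=1$ [8].

Number the vertices $v_0,\dots,v_{n-1}$ in nondecreasing order of $c^-$, and put $V_j=\{v_j,\dots,v_{n-1}\}$. Construct $a$ as in Section 4.1, with root $v_0$ and this numbering. Construct $b$ in the same way from $c^+$.

Consider any augmentation, and let $a'(v)$ be the number of its edges with head $v$. Then $a'(V)\ge\gamma^*=a(V)$. The vector $\min\{a',\lambda\}$ is a cover on $V_1$, so Lemma 3 gives $a'(V_j)\ge a(V_j)$ for all $j\ge1$. In the identity
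$$\sum_v c^-(v)a'(v)=c^-(v_0)\,a'(V)+\sum_{j\ge1}\bigl(c^-(v_j)-c^-(v_{j-1})\bigr)a'(V_j),$$
all coefficients are nonnegative. Hence the head cost of $a$ is at most that of $a'$. The same argument applies to tails, and the augmentation given by Theorem 1 uses each vertex $v$ at most $a(v)$ times as a head and $b(v)$ times as a tail. This yields our last result.

**[Theorem 11]** Under the assumptions of Theorem 10, and for any nonnegative vertex costs $c^+$ and $c^-$, an augmentation that has both minimum cost and minimum size can be found with high probability in $m^{1+o(1)}$ time. ◇
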